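# The Exact Frugality Ratio of Truthful Offline Procurement under a Subadditive Service Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd sensing platform must buy service of value $R$ from users with private costs. A mechanism has frugality ratio $\gamma$ if it does so while paying at most the cost of the cheapest team of value $\gamma R$. We ask how small $\gamma$ can be in the offline scenario when both promises must hold on every input. For monotone subadditive values in which no single user is worth more than $\theta R$, the answer is exactly $2+\theta$, for every $\theta>0$. The mechanism is deterministic and truthful, and it selects winners by playing a Maker–Breaker game against the bids. It is not polynomial-time in general. Below $2+\theta$, no truthful mechanism stays within any constant multiple of the benchmark, even with randomization and both promises relaxed to expectations. For deterministic mechanisms and $\theta\ge1$, the ratio $2+\theta$ is optimal already for additive values. In particular, the optimal deterministic ratio for submodular values at $\theta=1$ is $3$.

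## 1 Introduction

A platform that builds a noise map or a traffic map often has a fixed amount of sensing to obtain, and wants to spend little on it. Its payment cannot be compared with the cheapest adequate team, because a truthful mechanism must pay prices set by the alternatives to that team. Singer and Mittal [2] and Zhao, Ma and Liu [3] therefore compare it with the cheapest team that supplies $\gamma$ times the required service. Sun [1] carries this benchmark over to submodular values. That paper states ratios $8$ and $24$ for two online arrival models in which individual users are small.

These works seek some constant $\gamma$. They do not identify how much surplus service truthfulness actually needs, even when all bids are available at once. No frugality ratio is given for the offline mechanism of [1], and as written it can miss the target. With five unit-value users, bids $1,\dots,5$ and $R=2$, it computes the budget $3$ and then hires one user.

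In this paper we find the exact amount for subadditive values: twice the requirement, plus one user. The mechanism first finds the cheapest team of that value. It then alternates between dismissing the highest remaining bidder and hiring another member at no more than the dismissed bid. The dismissed bids cover all the payments. The service constraint becomes a two-player game, and strategy stealing shows that the platform wins it.

Suppose that each user alone is worth at most $\theta R$. Our contributions, all for the offline scenario, are as follows.

- For any monotone service requirement, we turn a winning strategy in the Maker–Breaker game into a deterministic truthful frugal mechanism (Theorem 1). For subadditive values this gives ratio $2+\theta$, with no large-market assumption and with unrestricted computation (Theorem 2).
- For subadditive values the threshold is sharp. Below $2+\theta$, overpayment is unbounded even for randomized mechanisms. At $2+\theta$, no deterministic mechanism can guarantee to pay a smaller constant fraction of the benchmark (Theorem 3).
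- For additive and submodular values, the optimal deterministic ratio is $2+\theta$ when $\theta\ge1$. It lies in $[1+2\theta,\,2+\theta]$ when $\theta<1$ (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the mechanism, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background and Related Work

One line of work fixes a budget and maximizes value [4]. For additive values, deterministic mechanisms achieve ratio $3$ [6], against a lower bound of $1+\sqrt2$ [5]. In large markets the optimal ratio is $e/(e-1)$ [8]. A deterministic ratio below $4$ was recently obtained for submodular values [7], and subadditive values are studied in [9, 10]. These mechanisms do not directly solve the service-constraint problem. The appropriate budget depends on the bids, and searching for it need not preserve truthfulness.

A second line fixes the requirement and bounds the payment. Classical frugality compares the payment with a disjoint alternative or an equilibrium price [11, 12, 13]. The benchmark used here comes from [1, 2, 3], which are the closest works. They treat additive or submodular values and concentrate on online arrival, a harder setting than ours. We know of no earlier frugality bound of this kind for subadditive values.

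Several of our ingredients are borrowed. Following a selection step that its winners cannot manipulate by a second truthful step is the composition technique of [14, 9, 6]. Fixing a winner's price when a rival leaves resembles Ausubel's clinching [15]. Strategy stealing goes back to Nash (see [16]), and Feige [18] uses alternating picks with subadditive values in fair division. The proof of Theorem 4 adapts the two-path argument of Archer and Tardos [11]. What is new is the reduction from frugal procurement to a positional game, and the exact threshold that it yields.

## 3 System Model and Problem Formulation

### 3.1 System Model

There is a finite set $U$ of users, a requirement $R>0$, and a public monotone value function $V:2^U\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$. User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i\ge0$. We write $c(T)=\sum_{i\in T}c_i$ and $V_i(T)=V(T\cup\{i\})-V(T)$.

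The function $V$ is *subadditive* if $V(A\cup B)\le V(A)+V(B)$ for all $A,B$. It is *submodular* if $V_i(A)\ge V_i(B)$ whenever $A\subseteq B$. Additive functions are submodular, and submodular functions are subadditive. The instance $(V,R)$ is *$\theta$-bounded* if $V(\{i\})\le\theta R$ for all $i$.

A mechanism maps the bids to a winner set $S$ and payments $p_i$. The utility of user $i$ is $p_i-c_i$ if $i\in S$, and $p_i$ otherwise. The mechanism is *truthful* if bidding $c_i$ always maximizes this utility. It is *individually rational* if that bid always gives nonnegative utility. For randomized mechanisms we require both properties only in expectation.

### 3.2 Problem Formulation

Let
$$\mathrm{OPT}(L)=\min\{c(T):V(T)\ge L\}.$$

**Definition 1 (Frugality).** Suppose $V(U)\ge\gamma R$. A mechanism is *$(\gamma,K)$-frugal* if, for every truthfully reported cost vector,
$$V(S)\ge R\qquad\text{and}\qquad\sum_i p_i\le K\cdot\mathrm{OPT}(\gamma R).$$
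It is *$\gamma$-frugal* if $K=1$. It is *weakly $(\gamma,K)$-frugal* if, for every cost vector, both inequalities hold in expectation over its coins.

The definition in [3] asks for service in expectation and a guaranteed payment bound. It lies between $\gamma$-frugality and weak $(\gamma,1)$-frugality.

Fix $\theta$ and a class of value functions. The *optimal deterministic ratio* is the infimum of those $\gamma$ for which every $\theta$-bounded instance in the class with $V(U)\ge\gamma R$ has a deterministic, truthful, individually rational, $\gamma$-frugal mechanism.

## 4 Offline Mechanism under the Service Constraint

### 4.1 Mechanism Design

The design uses only the family $\mathcal F$ of feasible sets, which may be any family closed under taking supersets. For a service constraint, $\mathcal F=\{S:V(S)\ge R\}$.

**Definition 2 (Winning team).** In the game on $T\subseteq U$, two players called Breaker and Maker alternately claim one unclaimed member of $T$ until none is left. Breaker moves first. The team $T$ is *winning* if Maker can ensure that her claimed set belongs to $\mathcal F$.

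Before seeing any bids, the platform fixes three things:

- a nonempty family $\mathcal W$ of winning teams;
- an order on $\mathcal W$, used to break ties;
- a deterministic winning strategy $\sigma_T$ for each $T\in\mathcal W$.

A strategy sees which users have been claimed, but not their bids.

**Algorithm 1: DH (Dismiss and Hire)**

*Phase 1: Team selection*

1. Let $O$ be the first team in $\mathcal W$ that minimizes $b(O)$. Set $X\leftarrow O$ and $S\leftarrow\emptyset$.

*Phase 2: Winner selection.* While $|X|\ge2$, repeat steps 2 and 3.

2. Remove the highest bidder $d$ from $X$, breaking ties by index. Record $d$ as Breaker's move.
3. Let $i\in X$ be the reply prescribed by $\sigma_O$. Move $i$ from $X$ to $S$, and set $t_i\leftarrow b_d$.

*Phase 3: Payment determination*

4. For each $i\in S$, set
$$q_i\leftarrow\min\{b(T):T\in\mathcal W,\ i\notin T\}-b(O\setminus\{i\}),$$
where $\min\emptyset=\infty$.
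5. Pay $p_i=\min\{q_i,t_i\}$ to each $i\in S$, and nothing to the other users.

### 4.2 Mechanism Analysis

**Lemma 1.** *DH is truthful and individually rational.*

*Proof.* Fix a user $i$ and all other bids. If no team in $\mathcal W$ contains $i$, then $i$ loses at every bid. Otherwise, let $A$ be the first cheapest team among those containing $i$. Changing $b_i$ shifts the totals of all these teams equally, so $A$ does not depend on $b_i$. Neither does
$$q=\min\{b(T):T\in\mathcal W,\ i\notin T\}-b(A\setminus\{i\}).$$
Phase 1 selects $A$ if $b_i<q$, and it excludes $i$ if $b_i>q$. Whenever it includes $i$, the selected team is $A$.

Now consider a reference run of Phase 2 on $A$, in which $i$ is ranked below every other bidder. This run does not depend on $b_i$. Since $\sigma_A$ sees only identities, the actual run on $A$ agrees with the reference run until $i$ is dismissed. If the reference run never hires $i$, then $i$ loses at every bid.

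Otherwise, the reference run hires $i$ in some round $r$, after dismissing users with bids $b_{d_1}\ge\dots\ge b_{d_r}$. Put $t=b_{d_r}$. If $b_i<t$, then $i$ survives these dismissals and is hired. If $b_i>t$, then $i$ is dismissed by round $r$. Whenever $i$ is hired, this happens in round $r$, so $t_i=t$.

Thus $\min\{q,t\}$ is independent of $b_i$. User $i$ wins when bidding below it, loses when bidding above it, and is paid exactly this amount on winning. Both properties follow. ∎

**Lemma 2.** *DH returns a set $S\in\mathcal F$, and $\sum_i p_i\le b(O\setminus S)$.*

*Proof.* Give Breaker the last user of $X$, if one remains. Phase 2 is then a complete play of the game on $O$ in which Maker follows $\sigma_O$. Hence $S\in\mathcal F$. Each winner is paid at most the bid dismissed in the same round, and the dismissed users are distinct members of $O\setminus S$. ∎

It remains to find winning teams. The next condition makes no reference to a game.

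**Lemma 3.** *Let $T\ne\emptyset$. Suppose that for every $d\in T$ and every partition of $T\setminus\{d\}$ into two possibly empty parts, at least one part is feasible. Then $T$ is winning.*

*Proof.* For disjoint sets $A$ and $X$, consider a player who holds $A$ when $X$ is unclaimed. Write $M(A,X)$ if she can force her final set into $\mathcal F$ when it is her turn. Write $N(A,X)$ if she can do so when it is her opponent's turn. For $X=\emptyset$, both statements mean $A\in\mathcal F$.

We first show that extra users and extra turns do no harm. For all $A$, $X$ and $x\in X$:

- (i) $M(A,X)$ implies $M(A+x,X-x)$;
- (ii) $N(A,X)$ implies $N(A+x,X-x)$;
- (iii) $N(A,X)$ implies $M(A,X)$.

We use induction on $|X|$. For $X=\emptyset$, only (iii) applies, and it is trivial.

For (i), let $z$ be a winning move, so that $N(A+z,X-z)$ holds. If $z=x$, apply (iii) to $X-x$. If $z\ne x$, apply (ii) to $X-z$. This shows that $z$ is still a winning move from $(A+x,X-x)$.

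For (ii), if $X=\{x\}$ then $A\in\mathcal F$, so $A+x\in\mathcal F$. Otherwise, $M(A,X-y)$ holds for every $y\in X-x$. Applying (i) to $X-y$ gives $M(A+x,X-x-y)$ for every such $y$, which is the claim.

For (iii), claim any $x\in X$ and use (ii). This completes the induction.

Now let Breaker open with $d$, and put $X=T-d$. Suppose that $M(\emptyset,X)$ fails. The game is finite, so the player moving second on $X$ has a strategy that keeps the first player's set infeasible. The two final sets partition $X$. By hypothesis, this strategy therefore makes the second player's own set feasible. Hence $N(\emptyset,X)$ holds, and (iii) gives $M(\emptyset,X)$, a contradiction. So Maker wins after every opening move. ∎

**Lemma 4.** *Let $(V,R)$ be subadditive and $\theta$-bounded. Every team $T$ with $V(T)\ge(2+\theta)R$ is winning. If $V$ is submodular, Maker wins by always claiming a user of largest marginal value.*

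*Proof.* If $A$ and $B$ partition $T-d$, then
$$V(A)+V(B)\ge V(T)-V(\{d\})\ge2R.$$
One of the two parts is feasible, so Lemma 3 applies.

For submodular $V$, write the play as $d_1,i_1,d_2,i_2,\dots$, and let $S_r=\{i_1,\dots,i_r\}$. Let $S$ be Maker's final set. User $d_{r+1}$ was available when $i_r$ was chosen, so
$$V_{d_{r+1}}(S)\le V_{d_{r+1}}(S_{r-1})\le V_{i_r}(S_{r-1}).$$
Summing over $r$ gives
$$2R\le V(T-d_1)\le V(S)+\sum_{r\ge1} V_{d_{r+1}}(S)\le2V(S).\qquad∎$$

Lemmas 1 and 2 give the general result.

**Theorem 1.** *Let $\mathcal F$ be closed under supersets, and let $\mathcal W$ be a nonempty family of winning teams. DH is deterministic, truthful and individually rational. It always hires a feasible set and pays at most $\min_{T\in\mathcal W}c(T)$.*

By Lemma 4, we may take $\mathcal W=\{T:V(T)\ge(2+\theta)R\}$.

**Theorem 2.** *For every $\theta>0$ and every $\theta$-bounded subadditive instance with $V(U)\ge(2+\theta)R$, DH is deterministic, truthful, individually rational and $(2+\theta)$-frugal.*

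Theorem 1 also helps when the platform wants every location sensed. In that case no team supplies twice the service, but a team can sense each location several times.

**Corollary 1.** *Suppose that each user senses a public subset of $m$ locations, and let $k>1+\log_2m$. If some team senses every location at least $k$ times, then DH covers all locations and pays at most the cost of the cheapest such team.*

*Proof.* Erdős and Selfridge [17] proved that the second player can claim an element of every set $E$ in a family whenever $\sum_E2^{-|E|}<1/2$. For each location, let $E$ be the set of team members who sense it. The sum is at most $m2^{-k}<1/2$, so every such team is winning. ∎

### 4.3 Computation

For general subadditive values, the strategies $\sigma_T$ are found by exhaustive search. For submodular values, Phase 2 needs only $O(|U|^2)$ value queries by Lemma 4. Phases 1 and 3 still solve up to $|U|+1$ minimum-cost covering problems exactly, which is NP-hard.

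For comparison, we record what the usual greedy mechanism achieves. The argument is a routine adaptation of the threshold analysis in [4].

**Proposition 1.** *For $\theta$-bounded submodular instances with $V(U)\ge(2+2\theta)R$, there is a deterministic, truthful, individually rational, $(2+2\theta)$-frugal mechanism that runs in polynomial time with value queries.*

*Proof.* Until $V(S)\ge R$, add the user who minimizes $b_i/V_i(S)$ among those with positive marginal value, breaking ties by index.

In the run without $i$, let $T_0,T_1,\dots$ be the infeasible prefixes, and let $r_j$ be the minimum ratio at $T_j$. User $i$ wins below $p_i=\max_jr_jV_i(T_j)$ and loses above it. Paying winners this threshold is truthful and individually rational.

Let $O$ attain $C=\mathrm{OPT}((2+2\theta)R)$. For every $j$,
$$C\ge r_j\sum_{l\in O-i}V_l(T_j)\ge r_j\bigl(V(O-i)-V(T_j)\bigr)\ge r_j(1+\theta)R.$$

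Suppose that $i$ is hired at the prefix $T_k$, with marginal value $m_i$. For $j<k$ we have $r_jV_i(T_j)\le b_i\le r_km_i$. For $j\ge k$ we have $V_i(T_j)\le m_i$. Hence $p_i\le m_iC/((1+\theta)R)$. Since $\sum_{i\in S}m_i=V(S)\le(1+\theta)R$, the payments total at most $C$. ∎

## 5 Performance Limits

Consider any truthful, individually rational mechanism, possibly randomized. Let $x_i(c)$ be the probability that $i$ wins, and let $P_i(c)\ge0$ be the expected payment to $i$. A user of cost $0$ can always report $h$, so
$$P_i(0,c_{-i})\ \ge\ P_i(h,c_{-i})\ \ge\ h\,x_i(h,c_{-i}).\tag{1}$$

### 5.1 Subadditive Services

The hard instances have a set $H$ of $k\in\{1,2\}$ specialists and a crowd $G$ of $n$ further users. A few crowd members supply almost the whole requirement. The crowd supplies more than that only if nearly all its members are hired.

Fix $a\in(0,R)$ and an integer $t\ge a/(\theta R)$. For $n\ge2t$, define
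$$u(S)=\frac at\Bigl(\min\{|S\cap G|,\,t\}+\max\{|S\cap G|-n+t,\,0\}\Bigr),$$
$$V(S)=u(S)+\theta R\,|S\cap H|.$$

The function $u$ is monotone and at most $2a$, and one user raises it by at most $a/t$. It is also subadditive. If $A$ and $B$ each contain at least $t$ crowd members, then $u(A)+u(B)\ge2a$. If one of them, say $B$, contains fewer, then
$$u(A\cup B)\le u(A)+\frac at|B\cap G|=u(A)+u(B).$$
So $V$ is subadditive and $\theta$-bounded, with $V(U)=2a+k\theta R$.

Given $s\ge2t$ and $n>s$, draw the crowd's costs independently. Each cost is $1$ with probability $s/n$, and $0$ otherwise.

**Lemma 5.** *Fix $K,h>0$ and $s\ge2t$, and let $n$ be sufficiently large in terms of $K$, $h$ and $s$. Suppose that a truthful, individually rational mechanism has expected total payment at most $K\,c(U)$ on every cost vector. Give each specialist cost $h$, and draw the crowd's costs as above. Then, with probability at least $1-5/s$,*
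$$u(S)\le a\qquad\text{and}\qquad c(G)\le 3s/2.$$

The proof is in Appendix A.

**Theorem 3.** *Fix $\theta>0$. In each case below, there is a $\theta$-bounded subadditive instance with $V(U)\ge\gamma R$ that has the stated property.*

*(a) If $\gamma<2+\theta$ and $K>0$, no truthful, individually rational randomized mechanism is weakly $(\gamma,K)$-frugal.*

*(b) If $\gamma<2+2\theta$ and $0<K<1$, no truthful, individually rational deterministic mechanism is $(\gamma,K)$-frugal.*

*Proof.* Take $k=1$ for (a) and $k=2$ for (b). Choose $a\in(0,R)$ with $2a+k\theta R\ge\gamma R$. Then $\mathrm{OPT}(\gamma R)\le c(U)$, so any mechanism of the stated kind satisfies the hypothesis of Lemma 5.

(a) Choose $s\ge2t$, and then $h$, so large that
$$a+\frac{5a}{s}+\theta R\,\frac{Ks}{h}<R.$$
Choose $n$ as in Lemma 5. All expectations below include the draw of the crowd's costs.

When the specialist has cost $0$, the expected total payment is at most $K\,\mathbb E[c(G)]=Ks$. By (1), a specialist of cost $h$ is therefore hired with probability at most $Ks/h$. At that cost, Lemma 5 and the bound $u\le2a$ give $\mathbb E[u(S)]\le a+5a/s$. Hence $\mathbb E[V(S)]<R$. So some cost vector violates the service constraint in expectation.

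(b) Choose $s\ge\max\{2t,6\}$, then $h$ with $h>K(h+3s/2)$, and then $n$ as in Lemma 5. Give both specialists cost $h$. By the lemma, some crowd cost vector has $u(S)\le a<R$ and $c(G)\le3s/2$.

The service constraint forces a specialist to be hired on this input. Lower that specialist's cost to $0$. By (1), the payment is still at least $h$. However, the benchmark is now at most $h+3s/2$, which contradicts the choice of $h$. ∎

Theorems 2 and 3 show that the optimal ratio for subadditive services is exactly $2+\theta$. This holds under $\gamma$-frugality, under weak frugality, and hence under the definition of [3]. For deterministic mechanisms, the best overpayment factor $K$ is infinite for $\gamma<2+\theta$, and it equals $1$ throughout $2+\theta\le\gamma<2+2\theta$.

### 5.2 Additive and Submodular Services

**Theorem 4.** *For additive values, and for submodular values, the optimal deterministic ratio equals $2+\theta$ if $\theta\ge1$. It lies in $[1+2\theta,\,2+\theta]$ if $\theta<1$.*

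*Proof.* The upper bound is Theorem 2. For the lower bound, let $\gamma<1+\theta+\min\{\theta,1\}$, and put $w=\min\{\theta,1\}R$.

Take an additive instance with users $x$ and $y$ of value $w-\varepsilon$ each, and a user $z$ of value $\theta R$. Add further users of total value $R-w$, each worth at most $\theta R$, whose costs are always $0$. For small $\varepsilon>0$,
$$V(U)=R+\theta R+w-2\varepsilon\ge\gamma R.$$
A $\gamma$-frugal mechanism therefore pays at most $c_x+c_y+c_z$. Also, every feasible set contains $z$ or contains both $x$ and $y$.

Consider $(c_x,c_y,c_z)=(2,0,3)$. If $z$ were hired, then by (1) it would be paid at least $3$ at $(2,0,0)$, where the limit is $2$. So $x$ is hired at $(2,0,3)$. By (1), $x$ is paid at least $2$ at $(0,0,3)$.

The same argument, starting from $(0,2,3)$, shows that $y$ is paid at least $2$ at $(0,0,3)$. The total payment there is at least $4$, while the limit is $3$. ∎

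## 6 Conclusions

For subadditive values, a truthful offline platform can always obtain service $R$ for the cost of the cheapest team worth $2R$ plus the largest value of a single user, whenever such a team exists. With any smaller surplus, neither randomization nor constant-factor overpayment gives a general guarantee. For deterministic mechanisms, the same threshold is optimal for submodular values once a single user may be worth $R$.

Two questions remain open here. We have not determined the exact submodular ratio for $\theta<1$. We also do not know whether $2+\theta$ is attainable in polynomial time for submodular values.

## References

1. J. Sun. Service-constraint based truthful incentive mechanisms for crowd sensing. arXiv:1404.6013, 2014.
2. Y. Singer, M. Mittal. Pricing mechanisms for crowdsourcing markets. WWW 2013.
3. D. Zhao, H. Ma, L. Liu. Frugal online incentive mechanisms for crowdsourcing tasks truthfully. arXiv:1404.2399, 2014.
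4. Y. Singer. Budget feasible mechanisms. FOCS 2010.
5. N. Chen, N. Gravin, P. Lu. On the approximability of budget feasible mechanisms. SODA 2011.
6. N. Gravin, Y. Jin, P. Lu, C. Zhang. Optimal budget-feasible mechanisms for additive valuations. ACM Trans. Econ. Comput., 2020.
7. Improved budget-feasible mechanisms for submodular valuations: beating 4 deterministically in linear time. arXiv:2612.47310, 2026.
8. N. Anari, G. Goel, A. Nikzad. Mechanism design for crowdsourcing: an optimal 1−1/e competitive budget-feasible mechanism for large markets. FOCS 2014.
9. X. Bei, N. Chen, N. Gravin, P. Lu. Budget feasible mechanism design: from prior-free to Bayesian. STOC 2012.
10. E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, X. Tan. Deterministic budget-feasible clock auctions. SODA 2022.
11. A. Archer, É. Tardos. Frugal path mechanisms. SODA 2002.
12. K. Talwar. The price of truth: frugality in truthful mechanisms. STACS 2003.
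13. A. Karlin, D. Kempe, T. Tamir. Beyond VCG: frugality of truthful mechanisms. FOCS 2005.
14. G. Aggarwal, J. Hartline. Knapsack auctions. SODA 2006.
15. L. Ausubel. An efficient ascending-bid auction for multiple objects. Amer. Econ. Rev. 94, 2004.
16. A. Hales, R. Jewett. Regularity and positional games. Trans. Amer. Math. Soc. 106, 1963.
17. P. Erdős, J. Selfridge. On a combinatorial game. J. Combin. Theory Ser. A 14, 1973.
18. U. Feige. From multi-allocations to allocations, with subadditive valuations. Preprint, 2025.

## Appendix A

**Proof of Lemma 5.** Put $q=s/n$, and let $Y$ be the number of hired crowd members of cost $1$. By independence of the costs and by (1),
$$\mathbb E[Y]=q\sum_{i\in G}\mathbb E[x_i(1,c_{-i})]\le q\sum_{i\in G}\mathbb E[P_i(0,c_{-i})]=\frac q{1-q}\sum_{i\in G}\mathbb E\bigl[P_i(c)\,\mathbf 1\{c_i=0\}\bigr].$$
Expected payments are nonnegative, so the last sum is at most $K\,\mathbb E[c(U)]\le K(s+2h)$. For sufficiently large $n$, it follows that
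$$\Pr[Y\ge1]\le\frac{Ks(s+2h)}{n-s}\le\frac1s.$$

The number of crowd members of cost $1$ is $c(G)$, which has mean $s$ and variance at most $s$. By Chebyshev's inequality, it lies in $[s/2,\,3s/2]$ with probability at least $1-4/s$.

Hence, with probability at least $1-5/s$, we have both $Y=0$ and $t\le s/2\le c(G)\le3s/2$. On this event at least $t$ crowd members are not hired. Therefore $|S\cap G|\le n-t$, and so $u(S)\le a$. ∎
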